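\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The law of large numbers for weighted plurality:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ voters cast random, possibly dependent, votes for $k$
candidates. A theorem of Neeman asserts that a weighted plurality rule
probably elects one of the candidates who lead by a fixed margin in
expectation, provided that every voter has a small effect, and that no
other neutral rule has such a guarantee. We give a short, self-contained
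proof, in which one least-squares minimization replaces linear
programming duality.

The first assertion needs a correction. Neeman's effect is a sum of $k$
signed terms, and we show by an example with $k=3$ that the assertion is
false as printed. We prove it, with the original constant, when only the
positive terms are counted. We also prove it for the signed effect when
the voters share a most likely candidate.
\end{abstract}

\section{Introduction}

H\"aggstr\"om, Kalai and Mossel~\cite{HKM} studied two-candidate elections
with dependent voters. They showed that a weighted majority turns a common
bias into a near-certain victory whenever the voters have small effects,
and that no other monotone, anti-symmetric rule does so.
Neeman~\cite[Theorem 2.6]{Neeman} stated the extension to neutral rules
with $k$ candidates. Both papers treat the positive direction by a
covariance estimate and the converse by linear programming duality. For two
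candidates, Nakada, Nitzan and Ui~\cite{NNU} derive a closely related
characterization by quoting a theorem of the alternative.

Our main simplification is in the converse, for which we quote no duality,
minimax or separation theorem. We choose the weights that fit the rule best
in the sense of least squares. The errors of this fit, once normalized, are
the required distribution of votes, as one derivative shows. The device is
borrowed: Brown and von Neumann~\cite{BvN} used sums of squared positive
parts for matrix games, and least-squares proofs of theorems of the
alternative appear in~\cite{Dax,CHP}. For the positive direction we shorten
the covariance argument of~\cite{HKM,Neeman}, comparing the winner with one
fixed candidate instead of a mixture of candidates.

The positive direction cannot be proved exactly as printed
in~\cite{Neeman}, because it is false (Example~\ref{ex:counter}). The
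version proved here discards the negative terms in the definition of
effect, and it covers every case in which the original argument is valid.
A separate computation recovers the printed statement when the voters
share a most likely candidate. This includes the result announced in the
abstract of~\cite{Neeman}.

\section{Definitions and results}

Let $k \ge 2$, and write $[k] = \{1, \dots, k\}$ and $t_+ = \max(t, 0)$. A
voting rule is a function $f: [k]^n \to [k]$. The standing assumption
of~\cite{Neeman} is that the names of the candidates do not matter.

\begin{definition}
A rule $f$ is \emph{neutral} if
$f(\sigma(x_1), \dots, \sigma(x_n)) = \sigma(f(x))$ for every
$x \in [k]^n$ and every permutation $\sigma$ of $[k]$.
\end{definition}

\subsection{Weighted plurality functions}

Let $\Delta = \{w \in \R_{\ge 0}^n : \sum_i w_i = 1\}$. Given weights
$w \in \Delta$, the score of candidate $j$ is
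$W_j(x) = \sum_{i: x_i = j} w_i$.

\begin{definition}
A rule $f$ is a \emph{weighted plurality function} with weights
$w \in \Delta$ if $W_{f(x)}(x) \ge W_b(x)$ for all $x \in [k]^n$ and
$b \in [k]$.
\end{definition}

\subsection{The effect of a voter}

Let $X$ have distribution $P$ on $[k]^n$. Inside probabilities we
abbreviate $f(X)$ to $f$, and we set $p_{ij} = P(X_i = j)$ and
$\alpha_j = P(f = j)$. A probability conditioned on a null event is taken
to equal the unconditional probability.

\begin{definition}
Let $d_{ij} = P(f = j \mid X_i = j) - P(f = j \mid X_i \ne j)$. The
\emph{signed effect} and the \emph{positive effect} of voter $i$ are
\[
e_i = \sum_{j=1}^k d_{ij}
\qquad\text{and}\qquad
e_i^+ = \sum_{j=1}^k (d_{ij})_+ .
\]
\end{definition}

The effect used in~\cite{Neeman} is $e_i$. For $\tau \ge 0$, the conditions
$e_i \le \tau$ and $e_i^+ \le \tau$ are equivalent if no $d_{ij}$ is
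negative. They are also equivalent if $k = 2$, since then $d_{i1} = d_{i2}$.

Let $c_{ij}$ be the covariance of $\1{f = j}$ and $\1{X_i = j}$. Splitting
$\alpha_j$ according to whether $X_i = j$ gives
\begin{equation}\label{eq:cov}
c_{ij} = P(f = X_i = j) - p_{ij}\alpha_j
= p_{ij}(1 - p_{ij})\, d_{ij} \le \tfrac14 (d_{ij})_+ .
\end{equation}
The argument in~\cite{Neeman} uses $c_{ij} \le d_{ij}/4$ instead, which can
fail when $d_{ij} < 0$. The following example, which is not needed for our
proofs, shows that the conclusion can fail too.

\begin{example}\label{ex:counter}
Take $k = 3$ and $n = 20$, and let $f$ be plurality with equal weights and
any tie-breaking rule. Divide the voters into three blocks. A fair coin
determines how many votes each block gives to candidates $1$, $2$ and $3$:
\[
\begin{array}{l|ccc|c}
 & \text{I (8 voters)} & \text{II (8 voters)} & \text{III (4 voters)}
 & \text{total} \\ \hline
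\text{heads} & (7,1,0) & (0,3,5) & (2,1,1) & (9,5,6) \\
\text{tails} & (3,0,5) & (1,7,0) & (2,1,1) & (6,8,6)
\end{array}
\]
Within each block, these votes are dealt to the voters uniformly at random.
Candidate $1$ wins on heads and candidate $2$ on tails, so $d_{i3} = 0$ for
all $i$. For a voter in block I,
\[
d_{i1} = \frac{7}{7+3} - \frac{1}{1+5} = \frac{8}{15},
\qquad
d_{i2} = 0 - \frac{8}{7+8} = -\frac{8}{15}.
\]
In block II these two values are exchanged, and a vote in block III is
independent of the outcome. Hence $e_i = 0$ for every $i$, and no null
event has been conditioned on.

The expected totals are $(7.5,\, 6.5,\, 6)$, so the expected score of
candidate $1$ exceeds each of the others by at least $1/20$. The printed
form of~\cite[Theorem 2.6(a)]{Neeman} would therefore give
$P(f = 1) \ge 1 - \epsilon$ for every $\epsilon > 0$. In fact
$P(f = 1) = 1/2$.
\end{example}

\subsection{The main result}

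\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)]
Let $f$ be a weighted plurality function with weights $w$, let $P$ be any
distribution on $[k]^n$, and put $m_j = \sum_i w_i p_{ij}$. Suppose that
$\delta > 0$ and a nonempty set $A \subseteq [k]$ satisfy
$m_a \ge m_b + \delta$ for all $a \in A$ and $b \notin A$. Then
\begin{equation}\label{eq:main}
\delta\, P(f \notin A) \le \sum_{i,j} w_i c_{ij}
\le \frac14 \sum_i w_i e_i^+ .
\end{equation}
In particular, if $e_i^+ \le 4\delta\epsilon$ for all $i$, then
$P(f \in A) \ge 1 - \epsilon$.

\item[(b)]
Let $f$ be neutral and not a weighted plurality function. Then some
distribution $P$ on $[k]^n$ has $P(f = 1) = 1$ although
$P(X_i = 2) > P(X_i = 1)$ for every $i$. Under this distribution,
$e_i = e_i^+ = 0$ for every $i$.
\end{enumerate}
\end{theorem}

The threshold $4\delta\epsilon$ is the one in~\cite{Neeman}. Moreover,
whenever the inequalities $e_i \ge 4\sum_j c_{ij}$ used there do hold, the
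first bound in~\eqref{eq:main} gives the same conclusion for signed
effects. In part (b) we have written out the standing assumption of
neutrality. It cannot be dropped, as the constant rule $f = 2$ shows.

In Example~\ref{ex:counter}, blocks I and II favor different candidates.
When the voters have a common favorite, small signed effects are enough.

\begin{proposition}\label{prop:signed}
In the setting of Theorem~\ref{thm:main} (a), suppose that some candidate
$a$ satisfies $p_{ia} \ge p_{ij}$ for all $i$ and $j$. If $\epsilon > 0$
and $e_i \le 4\delta^2\epsilon$ for all $i$, then
$P(f \in A) \ge 1 - \epsilon$.
\end{proposition}

We prove the theorem first; it does not depend on the proposition.

\begin{proof}[Proof of Theorem~\ref{thm:main} (a)]
Let $a$ maximize $m_a$. The winner never scores less than $a$, so
\begin{equation}\label{eq:winner}
\sum_{i,j} w_i P(f = X_i = j) = \E\, W_{f(X)}(X) \ge \E\, W_a(X) = m_a .
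\end{equation}
Subtracting $\sum_{i,j} w_i p_{ij}\alpha_j = \sum_j \alpha_j m_j$ from both
sides, we get
\[
\sum_{i,j} w_i c_{ij} \ge \sum_j \alpha_j (m_a - m_j)
\ge \delta\, P(f \notin A).
\]
The second bound in~\eqref{eq:main} follows from~\eqref{eq:cov}.
\end{proof}

For the converse, we look at the profiles where candidate $1$ is elected
with a lower score than candidate $2$. We choose weights that minimize the
squared deficits, and then sample each profile in proportion to its deficit.

\begin{proof}[Proof of Theorem~\ref{thm:main} (b)]
Define $v(x) \in \R^n$ by $v_i(x) = \1{x_i = 2} - \1{x_i = 1}$, so that
$w \cdot v(x) = W_2(x) - W_1(x)$. Let $w$ minimize the continuous function
\[
\Phi(w) = \sum_{x: f(x) = 1} \bigl(w \cdot v(x)\bigr)_+^2
\]
on the compact set $\Delta$. As $f$ is not a weighted plurality function,
there are $x$ and $b$ with $W_b(x) > W_{f(x)}(x)$. By neutrality we may
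rename the candidates in $x$ so that $f(x) = 1$ and $b = 2$. Thus
$\Phi(w) > 0$, and we can define a distribution supported on $f^{-1}(1)$ by
\[
P(X = x) = \frac{(w \cdot v(x))_+}{Z} \qquad \text{when } f(x) = 1,
\]
where $Z > 0$ is the normalizing constant. Since $f = 1$ almost surely,
every $d_{ij}$ vanishes.

Let $u_i \in \Delta$ put all of the weight on voter $i$. Moving from $w$
towards $u_i$ cannot decrease $\Phi$. The function $y \mapsto (y_+)^2$ is
differentiable everywhere, with derivative $2y_+$, and so
\begin{align*}
0 \le \frac12 \frac{d}{dt} \Phi\bigl(w + t(u_i - w)\bigr)\Big|_{t = 0^+}
&= \sum_{x: f(x) = 1} \bigl(w \cdot v(x)\bigr)_+
   \bigl(v_i(x) - w \cdot v(x)\bigr) \\
&= Z\, \E\, v_i(X) - \Phi(w).
\end{align*}
Hence $P(X_i = 2) - P(X_i = 1) = \E\, v_i(X) \ge \Phi(w)/Z > 0$ for every
$i$.
\end{proof}

Like the proof in~\cite{Neeman}, this one gives an algorithm. For a neutral
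rule, minimize $\sum_x r_x^2$ subject to $w \in \Delta$ and
$r_x \ge w \cdot v(x)$ for $x \in f^{-1}(1)$. If this convex quadratic
program has value zero, then $f$ is a weighted plurality function with
weights $w$. Otherwise the $r_x$, normalized, are the distribution of
part (b).

It remains to treat signed effects. The idea is to replace the factor
$p_{ij}(1 - p_{ij})$ in~\eqref{eq:cov} by one that does not depend on $j$,
so that the $d_{ij}$ can be summed regardless of their signs.

\begin{proof}[Proof of Proposition~\ref{prop:signed}]
Fix $i$ and $j$, and write $q = p_{ia}$, $p = p_{ij}$,
$s = P(f = j \mid X_i = j)$ and $t = P(f = j \mid X_i \ne j)$. Then
$\alpha_j = ps + (1-p)t$, and comparing the coefficients of $s$ and $t$
shows that
\[
q(1-q)(s - t) = ps - q\alpha_j + (q - p)\bigl[(1-q)s + qt\bigr].
\]
The last term is at least $(q-p)^2\alpha_j$. This is clear if $p = q$.
Otherwise $p < q$ and $j \ne a$, so $1 - q \ge p$ and the bracket is at
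least $ps + qt \ge q\alpha_j \ge (q-p)\alpha_j$. Summing over $j$ therefore
gives
\[
\delta^2\epsilon \ge p_{ia}(1 - p_{ia})\, e_i
\ge \Bigl(\sum_j P(f = X_i = j) - p_{ia}\Bigr)
+ \sum_j \alpha_j (p_{ia} - p_{ij})^2 .
\]
Now average over $i$ with the weights $w_i$. The common favorite $a$ has
the largest expected score, so by~\eqref{eq:winner} the term in large
parentheses has a nonnegative average. By the Cauchy--Schwarz inequality,
\[
\delta^2\epsilon
\ge \sum_j \alpha_j \sum_i w_i (p_{ia} - p_{ij})^2
\ge \sum_j \alpha_j (m_a - m_j)^2
\ge \delta^2 P(f \notin A). \qedhere
\]
\end{proof}

\end{document}
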